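\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{conj}{Conjecture}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PAPE}{\mathrm{PAPE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Polynomial-Time Policy Learning for Right Censored Data: Cube-Root Regret in Kernel Models with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Root-$n$ regret bounds for learning a linear treatment rule usually refer to the exact solution of a nonconvex problem. We ask what regret is attainable in time polynomial in the sample size $n$ and the number of covariates $d$. The conditional hazards lie in a ball of the reproducing kernel Hilbert space of an arbitrary bounded kernel. The treatment and censoring mechanisms are unknown and satisfy only ignorability and overlap. The number of treatments is fixed, and the learner may return a nonlinear policy. When the covariates are Gaussian, or independent on a cube with Lipschitz root densities, we construct a polynomial-time learner whose regret against the best linear rule is of order $(d^2/n)^{1/3}$ up to logarithms. The worst-case regret of kernel regression is of order $n^{-1/4}$. Under the tensor PCA conjecture, the exponent $1/3$ cannot be improved in polynomial time while keeping polynomial dependence on $d$. This holds even in uncensored randomized trials with a radial basis function kernel and a linear optimal rule, where exhaustive search attains $(d/n)^{1/2}$. For unrestricted covariate distributions the best such exponent is $1/4$, assuming that agnostic learning of halfspaces is hard.
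\end{abstract}

\section{Introduction}

Patients who receive the same therapy can fare very differently. An individualized treatment rule, or policy, uses baseline covariates to choose a therapy for each patient. Regression methods estimate the mean outcome under each treatment and recommend the largest (Qian and Murphy, 2011). Value search methods estimate the mean outcome under each policy in a simple class, such as the linear rules, and maximize over the class (Zhao et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The main theoretical argument for value search is that its regret can be of order $n^{-1/2}$ even when the regression functions can only be estimated much more slowly.

Our starting point is the work of Leete et al.\ (2019), who were motivated by an observational HIV cohort with several treatments and heavy loss to follow-up. They combine imputation of censored times with the balanced policy learner of Kallus (2018), which assumes a kernel model for the outcome and no model for the propensity. Their regret theorem concerns the global maximizer of a nonconvex bilevel program, whereas their algorithm is gradient ascent. They name computation as a principal limitation and suggest that alternating descent or boosting might remove it. This raises a question about the whole approach: under a kernel outcome model, how much of the advantage of value search is available to an efficient algorithm?

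In this article we answer the question at the level of the exponent of $n$. We consider learners that run in polynomial time, may return any policy, and have regret at most $\mathrm{poly}(d,\log n)\,n^{-\gamma}$ against the best linear rule for every bounded kernel.
\begin{enumerate}
\item For Gaussian covariates, and for independent covariates on a cube with Lipschitz root densities, $\gamma=1/3$ is attainable (Theorem \ref{thm:upper} and Corollary \ref{cor:unknown}). Under a kernel model for the hazard and overlap, neither the propensity nor the censoring distribution has to be modeled.
\item Under the tensor PCA conjecture, no $\gamma>1/3$ is attainable for Gaussian covariates (Theorem \ref{thm:pca}).
\item Kernel regression has exponent exactly $1/4$. For unrestricted covariate distributions no efficient learner does better, if agnostic learning of halfspaces is hard (Theorem \ref{thm:quarter}).
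\end{enumerate}
The lower bounds use uncensored randomized trials, where exhaustive search has exponent $1/2$.

The main step is the first one. Given any $D$ nearly orthonormal features, we compute a matrix whose spectral norm bounds the correlation of a combination of the features with every linear rule. On isotropic noise this bound grows like $D^{1/4}$, in place of the $D^{1/2}$ given by the Cauchy--Schwarz inequality. The features need no algebraic structure or smoothness, which is why the result holds for every bounded kernel.

Section \ref{sec:meth} describes the model, earlier work and the learner. Section \ref{sec:theory} gives the theory, and Section \ref{sec:disc} discusses limitations. The remaining proofs are in the Appendix.

\section{Methods}\label{sec:meth}

\subsection{Problem Setup and Notation}

Let $X\in\R^d$ have law $P_X$, and let $A\in[m]=\{1,\dots,m\}$ be the treatment, with $m$ fixed. Follow-up ends at time $1$. The failure time is $\wt T$, its truncated version is $T=\min(\wt T,1)$, and the censoring time is $T^c$. We observe $n\ge2$ iid copies of $(X,A,Y,\Delta)$, where $Y=\min(T,T^c)$ and $\Delta=\I(T\le T^c)$. Under causal consistency and conditional exchangeability, the mean outcome under treatment $a$ is $\mu_a(x)=\E[T\mid X=x,A=a]$.

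\begin{assumption}[Censoring and overlap]\label{as:overlap}
$\wt T$ and $T^c$ are independent given $(X,A)$, and $\mathbb P(A=a,\,T^c\ge1\mid X)\ge1/\alpha$ for all $a\in[m]$.
\end{assumption}

A policy $\pi$ gives treatment $a$ with probability $\pi_a(x)$, and its population-average effect is $\PAPE(\pi)=\sum_a\int\pi_a\mu_a\,dP_X$. Let $\Pi$ be the class of linear rules, which choose the smallest $a$ maximizing $\beta_{a0}+\beta_a^Tx$. The regret of a policy $\wh\pi$, which need not belong to $\Pi$, is
\[
R_\Pi(\wh\pi)=\sup_{\pi\in\Pi}\PAPE(\pi)-\PAPE(\wh\pi).
\]
A logit policy, as used by Leete et al.\ (2019), is the average of linear rules with Gumbel noise added to their intercepts. Hence $R_\Pi$ also bounds the regret against the logit class.

Let $\cK$ be a known measurable kernel on $\R^d$ with $\cK(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS). Write $k_x=\cK(x,\cdot)$. We allow two outcome models.

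\begin{assumption}[Outcome model]\label{as:model}
For some $B\ge1$, one of the following holds.
\begin{enumerate}
\item[(a)] Given $X=x$ and $A=a$, the time $\wt T$ has a jointly measurable hazard $h_a(t\mid x)\ge0$ on $[0,1]\times\R^d$, and $\|h_a(t\mid\cdot)\|_\cK\le B$ for all $a$ and $t$. In this case put $r_n=0$.
\item[(b)] $\|\mu_a\|_\cK\le B$ for all $a$, and the learner has imputed outcomes $\wh Y_i\in[-B,B]$ with $\E\,n^{-1}\sum_i(\wh Y_i-\wt Y_i)^2\le r_n^2$. Here $\wt Y_i\in[-B,B]$ is a fixed function of the $i$th observation, with $\E[\wt Y_i\mid X_i,A_i]=\mu_{A_i}(X_i)$.
\end{enumerate}
\end{assumption}

Case (b) is the outcome model of Leete et al.\ (2019), with the imputation error measured in root mean square. It includes uncensored data, for which $r_n=0$. Case (a) requires no imputation.

A learner is \emph{efficient} if both computing $\wh\pi$ and evaluating it at a point take time polynomial in $n$ and $d$. We count real arithmetic operations, evaluations of elementary functions, kernels and densities, and random draws. Eigendecompositions have polynomial cost. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Unless stated otherwise, constants $C$ depend only on $(m,\alpha,B)$.

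\subsection{Existing Approaches to Policy Learning}

In a two-arm randomized trial with bounded, fully observed outcomes, maximizing the inverse propensity weighted estimate over $\Pi$ gives expected regret $O(\sqrt{d/n})$ (Kitagawa and Tetenov, 2018). This maximization is a weighted halfspace classification problem. In practice it is replaced by a convex surrogate (Zhao et al., 2012; Cui et al., 2017) or by gradient ascent (Kallus, 2018; Leete et al., 2019; Kubota et al., 2026), and neither is guaranteed to find the best linear rule. The polynomial regression algorithm of Kalai et al.\ (2008) does compete with all halfspaces under Gaussian covariates, but needs time $d^{\mathrm{poly}(1/\eps)}$ for accuracy $\eps$.

Kernel ridge regression is efficient and gives regret $O(n^{-1/4})$ for every bounded kernel. We know of no better efficient guarantee at this generality. Faster rates follow from eigenvalue decay. For the Gaussian kernel they are nearly optimal in fixed dimension, but involve a power of $\log n$ that grows with $d$ (Barnhard et al., 2026).

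Our construction draws on several earlier ideas. Trading samples for time through the width of a convex relaxation is the approach of Chandrasekaran and Jordan (2013) and Barak and Moitra (2016). For the full space of tensors of even order, the order $D^{1/4}$ comes from unfolding a tensor into a square matrix (Richard and Montanari, 2014). To treat an arbitrary feature space, we sweep through the coordinates and keep only heavy prefixes. Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) do this for Fourier coefficients. Our prefixes are subspaces, as in the tensor-train decomposition of Oseledets (2011), and our bound is built from the parts that the sweep discards.

\subsection{A Pilot Estimator for Right Censored Data}

Fix $a\in[m]$ and $\lambda>0$. Define
\begin{gather*}
R_i(t)=\I(A_i=a,\,Y_i\ge t),\qquad N_i(t)=\I(A_i=a,\,\Delta_i=1,\,Y_i\le t,\,Y_i<1),\\
\wh\Sigma_t=\frac1n\sum_iR_i(t)\,k_{X_i}\otimes k_{X_i}.
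\end{gather*}
In case (a) we use a ridge version of the estimator of Aalen (1989),
\begin{equation}\label{eq:pilota}
\wh H_t=\frac1n\sum_i\int_0^t(\wh\Sigma_s+\lambda)^{-1}k_{X_i}\,dN_i(s),\qquad
\wh\mu_a(x)=\int_0^1\psi\{\wh H_t(x)\}\,dt,
\end{equation}
where $\psi(z)=e^{-z}$ for $z\ge0$ and $\psi(z)=1-z$ for $z<0$. In case (b) we use
\begin{equation}\label{eq:pilotb}
\wh\mu_a=(\wh\Sigma_0+\lambda)^{-1}\frac1n\sum_iR_i(0)\,k_{X_i}\wh Y_i .
\end{equation}
Averaging \eqref{eq:pilotb} under a policy is balanced policy evaluation with unconstrained weights (Hirshberg et al., 2019). Both pilots are computed from the $n\times n$ kernel matrix, and both satisfy $\sup_x|\wh\mu_a(x)|\le C/\lambda$ when $\lambda\le1$.

\subsection{Spectral Policy Learning}\label{sec:learner}

The learner uses a reference law $\nu$ that approximates $P_X$. Corollary \ref{cor:unknown} will obtain it from the data.

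\begin{assumption}[Reference law]\label{as:ref}
After a known invertible affine change of coordinates, $\nu=\nu_1\otimes\dots\otimes\nu_d$. Each $\nu_j$ has a density $f_j$ that is positive on $[0,1]$ and zero elsewhere, and $\sqrt{f_j}$ has total variation at most $v$ on $\R$. The learner knows $v$ and can evaluate and sample each $f_j$.
\end{assumption}

An affine change preserves $\Pi$ and Assumptions \ref{as:overlap} and \ref{as:model}, so we work in these coordinates. Put
\[
\eps=(d^2/n)^{1/3},\qquad \lambda=\eps^2 .
\]
If $v\eps>1$ our bound is trivial, and the learner returns any policy. We therefore suppose $v\eps\le1$. Since $v\ge2$, this gives $\eps\le1$ and $dv\le d/\eps\le\sqrt n$.

\paragraph{Features.} Let $\cK'=\exp(\cK-1)$. Draw $\lceil4n\eps^{-4}\rceil$ points from $\nu$ and form their empirical second moment operator $\wt\Sigma$ in the RKHS of $\cK'$. Let $(\sigma_l,u_l)$, $l\in[D]$, be its eigenpairs with $\sigma_l>\eps^2$, and put $\phi=(u_l/\sqrt{\sigma_l})_{l\in[D]}$.

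\paragraph{The sweep.} Let $q=mn^7$. For integers $|k|\le q$ the functions
\[
e_{jk}(x_j)=\exp(2\pi\ii kx_j)/\sqrt{f_j(x_j)}
\]
are orthonormal in $L^2(\nu_j)$. We build spaces $V_j$ of complex functions of $(x_1,\dots,x_j)$, each with an orthonormal basis, starting from the constants $V_0=\mathbb C$. Given $V_{j-1}$ and $y\in\R^D$, define a linear map from $V_{j-1}$ to $L^2(\nu_{j+1}\otimes\dots\otimes\nu_d)$ by
\begin{equation}\label{eq:G}
G_{jk}(y)\,b=\int b(x_1,\dots,x_{j-1})\,e_{jk}(x_j)\,\phi(x)^Ty\;d\nu_1(x_1)\cdots d\nu_j(x_j).
\end{equation}
Write $G_{jk}(y)=\sum_ly_lG_{jkl}$. Let $\wh G_{jkl}$ be the Monte Carlo matrix approximation of $G_{jkl}$ specified in the proof of Lemma \ref{lem:cert}. Let $P_{jk}$ be the spectral projection of $\sum_l\wh G_{jkl}^*\wh G_{jkl}$ onto the eigenvalues larger than $4/\eps$. The heavy directions are carried forward:
\[
V_j=\bigoplus_{|k|\le q}(P_{jk}V_{j-1})\otimes e_{jk}.
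\]
The sweep stops when $V_j=\{0\}$. If $\dim V_j>1/\eps$, which we show is unlikely, the learner returns any policy. The light directions form the block diagonal matrix
\begin{equation}\label{eq:M}
\cM(y)=\sum_ly_l\cM_l,\qquad \cM_l=\bigoplus_{j,k}\wh G_{jkl}(I-P_{jk}).
\end{equation}

\paragraph{The policy.} The learner alternates between taking the greedy policy for the current regression and lowering the regression where that policy acts. A correction $y$ is charged $\rho\|\cM(y)\|$, where $\rho=C_m\,dv(\log n)^m$ and $C_m$ is the constant in Lemma \ref{lem:cert}.

\begin{algorithm}\label{alg}\emph{Spectral policy learning}

\noindent{\bf Step 1:} Compute the pilots $\wh\mu_a$ with $\lambda=\eps^2$.

\noindent{\bf Step 2:} Compute the features $\phi$ and the matrices \eqref{eq:M}. Let $\wh\theta_a$ be the average of $\wh\mu_a\phi$ over $n^4$ fresh draws from $\nu$. Set $y_a^1=0$ for $a\in[m]$.

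\noindent{\bf Step 3:} At iteration $t$, let $\pi^t$ choose the smallest $a$ maximizing $\phi(x)^T(\wh\theta_a-y_a^t)$.

\noindent{\bf Step 4:} Draw $x\sim\nu$. For each $a$, let $s_a$ be a subgradient of $\|\cM(\cdot)\|$ at $y^t_a$, and put $g_a^t=\rho s_a-\pi_a^t(x)\phi(x)$. Let $y_a^{t+1}$ be the projection of $y_a^t-n^{-3}g_a^t$ onto $\{|y|\le n\}$.

\noindent{\bf Step 5:} Repeat Steps 3 and 4 for $t=1,\dots,n^6$, and return the average $\wh\pi$ of the policies $\pi^t$.
\end{algorithm}

\section{Theory}\label{sec:theory}

Let $\eta=\{\int(\sqrt{dP_X}-\sqrt{d\nu})^2\}^{1/2}$ be the Hellinger distance between the covariate law and the reference law. The first lemma shows that the pilot error is an iid average with bounded covariance, plus a small remainder. It holds for any probability law $\nu$.

\begin{lem}\label{lem:pilot}
Suppose Assumptions \ref{as:overlap} and \ref{as:model} hold and $n^{-2/3}\le\lambda\le1$. Put $\kappa=1+\eta/\sqrt\lambda$. Then $\wh\mu_a-\mu_a=n^{-1}\sum_i\xi_{ai}+\mathrm{rem}_a$, where the $\xi_{ai}$ are iid centered random functions and, for all $g\in L^2(\nu)$,
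\begin{gather*}
\|\xi_{ai}\|_\nu\le\frac{C\kappa}{\sqrt\lambda},\qquad
\E\Big(\int g\,\xi_{ai}\,d\nu\Big)^2\le C\kappa^2\|g\|_\nu^2,\\
\E\|\mathrm{rem}_a\|_\nu\le C\kappa\Big(\sqrt\lambda+\frac{\sqrt{\log n}}{n\lambda}+r_n\Big).
\end{gather*}
\end{lem}

\begin{lem}\label{lem:feat}
Under Assumption \ref{as:model}, with probability at least $1-1/n$,
\begin{equation}\label{eq:feat}
D\le\eps^{-2},\qquad \sup_x|\phi(x)|\le1/\eps,\qquad\int\phi\phi^Td\nu\preceq2I,
\end{equation}
and $\|\mu_a-\phi^T\int\mu_a\phi\,d\nu\|_\nu\le C\eps$ for all $a$.
\end{lem}

The next lemma is the core of the argument. It uses no property of the features other than \eqref{eq:feat}.

\begin{lem}\label{lem:cert}
Suppose Assumption \ref{as:ref} and \eqref{eq:feat} hold, and $v\eps\le1$. There is a constant $C_m$, depending only on $m$, with the following property. The sweep takes polynomial time, and with probability at least $1-1/n$ it is completed and, for all $y\in\R^D$,
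\begin{gather}
\|\cM(y)\|\le2|y|,\qquad
\Big\|\sum_l\cM_l\cM_l^*\Big\|\le\frac4\eps,\qquad\Big\|\sum_l\cM_l^*\cM_l\Big\|\le\frac4\eps,\label{eq:var}\\
\sup_{\pi\in\Pi}\max_a\Big|\int\pi_a\,\phi^Ty\,d\nu\Big|\le\rho\|\cM(y)\|+C_mn^{-2}|y|.\label{eq:cert}
\end{gather}
\end{lem}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:overlap}--\ref{as:ref}, Algorithm \ref{alg} is efficient and, with $\eps=(d^2/n)^{1/3}$,
\[
\E R_\Pi(\wh\pi)\le C\,(1+\eta/\eps)\,\big\{v\,\eps\,(\log n)^{m+1/2}+r_n\big\}.
\]
The constant does not depend on the kernel, and the algorithm does not use $\alpha$ or $B$.
\end{thm}

\begin{cor}\label{cor:unknown}
Suppose Assumptions \ref{as:overlap} and \ref{as:model} hold, and that either
\begin{enumerate}
\item[(i)] $X$ is Gaussian with unknown mean and unknown nonsingular covariance, or
\item[(ii)] $X$ has independent coordinates on $[0,1]$, with unknown densities whose square roots are $B$-Lipschitz on $[0,1]$.
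\end{enumerate}
In each case there is an efficient learner with
\[
\E R_\Pi(\wh\pi)\le C\big\{(d^2/n)^{1/3}(\log n)^{m+1}+r_n\big\}.
\]
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All matrices and loops have polynomial size, and a subgradient of $\|\cM(\cdot)\|$ is obtained from a top singular pair. The algorithm is therefore efficient. Regret is at most one, so we may take $n$ large. We may also condition on $\phi$ and $\cM$ satisfying Lemmas \ref{lem:feat} and \ref{lem:cert}, at a cost of $2/n$. These objects are independent of the data.

\emph{Noise.} Let $z_{ai}=\int\xi_{ai}\phi\,d\nu$ and $\zeta_a=n^{-1}\sum_iz_{ai}$. By Lemma \ref{lem:pilot} and \eqref{eq:feat}, the $z_{ai}$ are iid and centered, with $|z_{ai}|\le C\kappa/\eps$ and covariance at most $C\kappa^2I$. In particular $|\zeta_a|\le C\eps^{-2}\le n$. For any positive semidefinite matrix $Q$, the matrix $\sum_{l,l'}Q_{ll'}\cM_l\cM_{l'}^*$ is positive semidefinite. Hence \eqref{eq:var} gives
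\[
\|\E\,\cM(z_{ai})\cM(z_{ai})^*\|\le C\kappa^2/\eps,
\]
and the same bound holds with the factors reversed.

The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) states that a sum $S$ of independent centered $d_1\times d_2$ matrices, each of norm at most $L$, satisfies
\[
\E\|S\|\le\sqrt{2\sigma^2\log(d_1+d_2)}+\tfrac13L\log(d_1+d_2),\qquad\sigma^2=\max(\|\E SS^*\|,\|\E S^*S\|).
\]
We apply it with $\sigma^2\le C\kappa^2/(n\eps)$ and $L\le C\kappa/(n\eps)$. Since $d/\sqrt{n\eps}=\eps$,
\begin{equation}\label{eq:noise}
\rho\,\E\|\cM(\zeta_a)\|\le C\kappa\rho\sqrt{\frac{\log n}{n\eps}}\le C\kappa\,v\,\eps\,(\log n)^{m+1/2}.
\end{equation}

\emph{Bias.} The Monte Carlo error in $\wh\theta_a$ has expected length at most $C/n$, because $|\wh\mu_a\phi|\le C\eps^{-3}\le Cn$. Apart from this error, $\wh\theta_a-\zeta_a$ equals $\int(\mu_a+\mathrm{rem}_a)\phi\,d\nu$. The map $f\mapsto\phi^T\int f\phi\,d\nu$ has norm at most $2$ on $L^2(\nu)$, and $n\eps^3\ge1$. Lemmas \ref{lem:pilot} and \ref{lem:feat} therefore give
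\begin{equation}\label{eq:bias}
\E\|\phi^T(\wh\theta_a-\zeta_a)-\mu_a\|_\nu\le C\kappa\big(\eps\sqrt{\log n}+r_n\big).
\end{equation}

\emph{Optimization.} Condition also on the data and on $\wh\theta$. For tuples $\theta=(\theta_a)$ and $y=(y_a)$, define
\begin{gather*}
U(\pi,\theta)=\sum_a\int\pi_a\phi^T\theta_a\,d\nu,\qquad J(y)=\rho\sum_a\|\cM(y_a)\|,\\
L_t(y)=U(\pi^t,\wh\theta-y)+J(y).
\end{gather*}
The function $L_t$ is convex. Given the past, $g^t$ is an unbiased subgradient of $L_t$ at $y^t$, and $|g^t|\le Cn$. Since $\zeta$ is feasible,
\[
|y^{t+1}-\zeta|^2\le|y^t-\zeta|^2-2n^{-3}\langle g^t,y^t-\zeta\rangle+Cn^{-4}.
\]
Summing over $t$, as in Zinkevich (2003), gives $n^{-6}\sum_t\E\{L_t(y^t)-L_t(\zeta)\}\le C/n$.

Fix $\pi\in\Pi$. The policy $\pi^t$ maximizes $U(\cdot,\wh\theta-y^t)$ over all policies. Applying \eqref{eq:cert} to $y^t$ and then to $\zeta$ yields
\[
L_t(y^t)\ge U(\pi,\wh\theta-y^t)+J(y^t)\ge U(\pi,\wh\theta)-C/n\ge U(\pi,\wh\theta-\zeta)-J(\zeta)-C/n .
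\]
The average of $L_t(\zeta)$ over $t$ is $U(\wh\pi,\wh\theta-\zeta)+J(\zeta)$. Consequently
\[
U(\pi,\wh\theta-\zeta)-\E\,U(\wh\pi,\wh\theta-\zeta)\le2J(\zeta)+C/n .
\]
For every policy, $U(\cdot,\wh\theta-\zeta)$ differs from $\PAPE$ by at most $\sum_a\|\phi^T(\wh\theta_a-\zeta_a)-\mu_a\|_\nu+C\eta$. Taking expectations and using \eqref{eq:noise} and \eqref{eq:bias} completes the proof.
\end{proof}

We next show that the exponent $1/3$ is optimal under a standard hardness conjecture, read in the same model of computation.

\begin{conj}[Tensor PCA]\label{conj:pca}
Fix $p\ge3$ and $\delta>0$. Let $W\in(\R^d)^{\otimes p}$ have iid standard normal entries, and let $u$ be an independent uniform element of $\{\pm d^{-1/2}\}^d$. No randomized test running in time polynomial in $d$ distinguishes $W$ from $d^{p/4-\delta}u^{\otimes p}+W$ with both error probabilities tending to zero.
\end{conj}

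The model is due to Richard and Montanari (2014). The conjecture is supported by sum-of-squares lower bounds (Hopkins et al., 2017) and by a reduction from a hypergraph planted clique problem (Brennan and Bresler, 2020). Damian et al.\ (2024) prove related statistical query and low-degree lower bounds for single-index models.

By a \emph{trial} we mean a study with two treatments assigned by a fair coin and no censoring. Let $\cK_d(x,x')=\exp\{-|x-x'|^2/(2d)\}$ be the radial basis function kernel.

\begin{thm}\label{thm:pca}
Assume Conjecture \ref{conj:pca}, and fix either case of Assumption \ref{as:model}, with $B=1$, $r_n=0$ and $\cK=\cK_d$. Consider the trials in which $X\sim N(0,I_d)$ and a linear rule is optimal among all policies.

For odd $p\ge3$, $0<\delta<p/4$ and $n=\lceil d^{3p/2-2\delta}\rceil$, no efficient learner has expected regret $o(d^{-p/2})$ uniformly over these trials as $d\to\infty$. In particular, for any constants $C,c$ and any $\gamma>1/3$, no efficient learner has expected regret at most $Cd^cn^{-\gamma}$ over these trials for all $n$ and $d$.
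\end{thm}

Our last result shows that regression does not reach the exponent $1/3$, and that some condition on the covariates is needed. Call a learner \emph{kernel-only} if its recommendation at $x$ depends on the covariates only through the values of $\cK$ on pairs from $\{x,X_1,\dots,X_n\}$. The greedy policy for a kernel ridge fit with cross-validated $\lambda$ is an example.

\begin{conj}[Agnostic halfspaces]\label{conj:half}
No algorithm using time and samples polynomial in $d$ has the following property for all large $d$. For every law on $\R^d\times\{\pm1\}$ under which some halfspace has error at most $1/10$, it predicts the label of a fresh draw with error probability at most $1/3$.
\end{conj}

Daniely (2016) derives this hardness from an assumption on refuting random XOR formulas, and Tiegel (2023) derives it from worst-case lattice assumptions.

\begin{thm}\label{thm:quarter}
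In either case of Assumption \ref{as:model}, the following hold.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:overlap} and for any $P_X$, the greedy policy for the pilots with $\lambda=n^{-1/2}$ has expected regret at most $C(n^{-1/4}+r_n)$.
\item[(ii)] For each $n$ there are a kernel and a trial, with $B=1$ and $X$ uniform on $[0,1]$, in which every kernel-only learner has expected regret at least $n^{-1/4}/C$.
\item[(iii)] Assume Conjecture \ref{conj:half}, and let $\cK=(1+\cK_d)/2$ and $B=1$. For any constants $C,c$ and any $\gamma>1/4$, no efficient learner has expected regret at most $Cd^cn^{-\gamma}$ for all $n$, $d$ and all trials. This remains true if $P_X$ is uniform on $O(\sqrt n)$ points that are given to the learner.
\end{enumerate}
\end{thm}

\section{Discussion}\label{sec:disc}

Under the two conjectures, efficient algorithms recover part of the advantage of value search for Gaussian covariates, and none of it for unrestricted covariates, as measured by the worst-case exponent. In particular, no polynomial-time optimizer can give balanced policy learning a general root-$n$ guarantee with polynomial dependence on $d$. For Gaussian covariates and a kernel hazard model, unknown confounding by $X$ and covariate-dependent censoring do not change the exponent. The upper bound allows both, and the lower bound uses neither.

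The results have several limitations. The computational lower bounds are conditional. The running time of Algorithm \ref{alg} is a polynomial of high degree, which we have not tried to reduce, and we report no numerical experiments. The output is a randomized kernel policy, which is harder to interpret than a linear rule. The bound improves on $n^{-1/4}$ only when $n$ exceeds roughly $d^8$, and we do not know the best power of $d$. It would be useful to treat discrete covariates, and to learn which forms of dependence between covariates still allow the exponent $1/3$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
We drop the index $a$. Let $\Sigma=\E\,k_X\otimes k_X$ and $\Sigma_s=\E\wh\Sigma_s$. In case (a) the hazard is at most $B$, so $\alpha^{-1}e^{-B}\Sigma\preceq\Sigma_s\preceq\Sigma$ for $s\in[0,1]$. In case (b) we need this only for $s=0$, where it follows from overlap. Put $\|f\|_\lambda=\|(\Sigma+\lambda)^{1/2}f\|_\cK$. Since $\sup|f|\le\|f\|_\cK$, the triangle inequality gives
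\begin{equation}\label{eq:transfer}
\|f\|_\nu\le\|f\|_{P_X}+\eta\|f\|_\cK\le\kappa\|f\|_\lambda .
\end{equation}

We use the Bernstein inequality with intrinsic dimension (Minsker, 2017; Tropp, 2015, Chapter 7). Let $Z_i$ be iid centered self-adjoint operators with $\|Z_i\|\le L$, $\|\E Z_i^2\|\le\sigma^2\le L^2$ and $\operatorname{tr}\E Z_i^2\le r\sigma^2$, where $r\ge1$. Then, with absolute constants, their average satisfies
\[
\mathbb P(\|\bar Z\|>t)\le Cr\exp\{-cnt^2/(\sigma^2+Lt)\}.
\]
The operator $\bar Z=(\Sigma_s+\lambda)^{-1/2}(\wh\Sigma_s-\Sigma_s)(\Sigma_s+\lambda)^{-1/2}$ is such an average, with $L=\sigma^2=r=1/\lambda$. Define
\[
E_s=(\Sigma_s+\lambda)^{1/2}(\wh\Sigma_s+\lambda)^{-1}(\Sigma_s+\lambda)^{1/2}-I=(I+\bar Z)^{-1}-I .
\]
We have $\|E_s\|\le2\|\bar Z\|$ when $\|\bar Z\|\le1/2$, and $\|E_s\|\le2/\lambda$ always. As $n\lambda\ge n^{1/3}$,
\begin{equation}\label{eq:Es}
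\E\|E_s\|^2\le C\log n/(n\lambda)\le C .
\end{equation}

\emph{Case (a).} Write $h_s=h(s\mid\cdot)$ and $H_t=\int_0^th_s\,ds$. The processes $M_i(t)=N_i(t)-\int_0^tR_i(s)h_s(X_i)\,ds$ are orthogonal martingales, with $d\langle M_i\rangle(s)\le BR_i(s)\,ds$. Let
\[
\ell_{it}=\int_0^t(\Sigma_s+\lambda)^{-1}k_{X_i}\,dM_i(s),\qquad\bar\ell_t=\frac1n\sum_i\ell_{it}.
\]
Then
\begin{align*}
\wh H_t-H_t-\bar\ell_t={}&-\lambda\int_0^t(\wh\Sigma_s+\lambda)^{-1}h_s\,ds\\
&+\frac1n\sum_i\int_0^t\{(\wh\Sigma_s+\lambda)^{-1}-(\Sigma_s+\lambda)^{-1}\}k_{X_i}\,dM_i(s).
\end{align*}
The first term has $\|\cdot\|_\lambda$ norm at most $C\sqrt\lambda\int_0^1(1+\|E_s\|)\,ds$. The integrands in the second term are predictable and have $\|\cdot\|_\lambda$ norm at most $C\|E_s\|/\sqrt\lambda$. By the martingale isometry and \eqref{eq:Es},
\begin{equation}\label{eq:lin}
\E\|\wh H_t-H_t-\bar\ell_t\|_\lambda\le C\sqrt\lambda+C\sqrt{\log n}/(n\lambda).
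\end{equation}

Each $M_i$ has total variation at most $1+B$. Therefore $\|\ell_{it}\|_\lambda\le C/\sqrt\lambda$ and $\sup_x|\ell_{it}(x)|\le C/\lambda$. For any $w$ in the RKHS, the isometry also gives
\begin{equation}\label{eq:weak}
\E\langle w,\ell_{it}\rangle_\cK^2\le B\int_0^t\langle w,(\Sigma_s+\lambda)^{-1}w\rangle_\cK\,ds\le C\|(\Sigma+\lambda)^{-1/2}w\|_\cK^2 .
\end{equation}
Taking $w=k_x$ shows that $\E\,\ell_{it}(x)^2\le C/\lambda$. Expanding the fourth moment of an iid average then gives $\E\,\bar\ell_t(x)^4\le C(n\lambda)^{-2}$ for every $x$.

Define $\xi_i(x)=-\int_0^1e^{-H_t(x)}\ell_{it}(x)\,dt$. We have $\mu=\int_0^1\psi(H_t)\,dt$, and both $\psi$ and $\psi'$ are $1$-Lipschitz. Hence, pointwise,
\[
|\mathrm{rem}|\le\int_0^1\big(|\wh H_t-H_t-\bar\ell_t|+\bar\ell_t^{\,2}/2\big)\,dt .
\]
The bounds on $\mathrm{rem}$ and $\|\xi_i\|_\nu$ follow from \eqref{eq:transfer}, \eqref{eq:lin} and the moment bounds above. Finally, by \eqref{eq:transfer}, the functional $f\mapsto\int ge^{-H_t}f\,d\nu$ equals $\langle w,f\rangle_\cK$ for some $w$ with $\|(\Sigma+\lambda)^{-1/2}w\|_\cK\le\kappa\|g\|_\nu$. Inequality \eqref{eq:weak} and Jensen's inequality in $t$ give the covariance bound.

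\emph{Case (b).} Let $m_i=R_i(0)\{\wt Y_i-\mu(X_i)\}$ and $\xi_i=(\Sigma_0+\lambda)^{-1}k_{X_i}m_i$. Given all covariates and treatments, the $m_i$ are independent, centered and bounded by $2BR_i(0)$. Thus $\|\xi_i\|_\lambda\le C/\sqrt\lambda$, and $\xi_i$ satisfies the final bound in \eqref{eq:weak}. The remainder is
\begin{align*}
&-\lambda(\wh\Sigma_0+\lambda)^{-1}\mu+\frac1n\sum_i\{(\wh\Sigma_0+\lambda)^{-1}-(\Sigma_0+\lambda)^{-1}\}k_{X_i}m_i\\
&\qquad+(\wh\Sigma_0+\lambda)^{-1}\frac1n\sum_iR_i(0)k_{X_i}(\wh Y_i-\wt Y_i).
\end{align*}
The first two terms are bounded as in \eqref{eq:lin}, with conditional independence in place of the isometry. By Cauchy--Schwarz, the third has squared $\|\cdot\|_\lambda$ norm at most $C(1+\|E_0\|)\,n^{-1}\sum_i(\wh Y_i-\wt Y_i)^2$. Its expected norm is therefore at most $Cr_n$. Now apply \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:feat}]
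The kernel $\cK'$ has feature map $e^{-1/2}\bigoplus_{j\ge0}k_x^{\otimes j}/\sqrt{j!}$. It follows that $\|f\|_{\cK'}^2\le e\|f\|_\cK^2$ and $\|e^{-f}\|_{\cK'}^2\le\exp(1+\|f\|_\cK^2)$. Thus $\|\mu_a\|_{\cK'}\le C$ in both cases of Assumption \ref{as:model}.

The first two bounds in \eqref{eq:feat} hold because $\cK'(x,x)\le1$. Let $\Sigma'=\E\wt\Sigma$. Chebyshev's inequality in Hilbert--Schmidt norm gives $\|\wt\Sigma-\Sigma'\|\le\eps^2/2$ with probability at least $1-1/n$. On this event $\int\phi\phi^Td\nu\preceq\frac32I$.

Let $P$ be the projection onto the span of the $u_l$. For $f$ in the RKHS of $\cK'$, we have $\|f-Pf\|_\nu^2\le\frac32\eps^2\|f\|_{\cK'}^2$. The coefficient of $\phi_l$ in $Pf$ is $\langle\wt\Sigma f,\phi_l\rangle_{\cK'}$, whereas $\int f\phi_l\,d\nu=\langle\Sigma'f,\phi_l\rangle_{\cK'}$. These two coefficient vectors differ in length by at most $\eps\|f\|_{\cK'}/2$. Hence $\|f-\phi^T\int f\phi\,d\nu\|_\nu\le2\eps\|f\|_{\cK'}$.
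\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Constants in this proof depend only on $m$.

\emph{Step 1: the Monte Carlo matrices.} Suppose $V_{j-1}$ has orthonormal basis $b_1,\dots,b_r$, with $1\le r\le1/\eps$. Each basis function is a linear combination of the previous basis multiplied by one function $e_{j-1,k}$. The whole basis can therefore be evaluated recursively in polynomial time.

Let $\Gamma_{jk}$ be the Gram matrix of the $Dr$ functions $G_{jkl}b_i$. Its entries are
\[
\E\Big[\overline{(b_i\otimes e_{jk})(Z)}\;\phi_l(Z,Z'')\;(b_{i'}\otimes e_{jk})(Z')\;\phi_{l'}(Z',Z'')\Big],
\]
where $Z,Z'\sim\nu_1\otimes\dots\otimes\nu_j$ and $Z''\sim\nu_{j+1}\otimes\dots\otimes\nu_d$ are independent. Each integrand has second moment at most $\eps^{-4}$. Average over fresh draws, and let $\wh\Gamma_{jk}$ be the positive semidefinite matrix nearest to the average in Frobenius norm. Define $\wh G_{jkl}$ to consist of the columns $(l,1),\dots,(l,r)$ of $\wh\Gamma_{jk}^{1/2}$.

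The columns of $\Gamma_{jk}^{1/2}$ have the same inner products as the functions $G_{jkl}b_i$. After an isometry of the range, we may thus identify $G_{jkl}$ with the corresponding columns of $\Gamma_{jk}^{1/2}$. Positive semidefinite matrices satisfy $\|\wh\Gamma^{1/2}-\Gamma^{1/2}\|^2\le\|\wh\Gamma-\Gamma\|$. By Chebyshev's inequality, polynomially many draws ensure that
\begin{equation}\label{eq:mc}
\sum_{k,l}\|\wh G_{jkl}-G_{jkl}\|_F^2\le n^{-6}
\end{equation}
with conditional probability at least $1-1/(nd)$. We assume from now on that \eqref{eq:mc} holds at every stage.

\emph{Step 2: dimensions and variances.} Bessel's inequality and \eqref{eq:feat} give $\sum_{k,l}\|G_{jkl}\|_F^2\le\sum_l\|\phi_l\|_\nu^2\le\eps^{-2}$. By \eqref{eq:mc}, the matrices $\sum_l\wh G_{jkl}^*\wh G_{jkl}$ have total trace, summed over $k$, at most $4\eps^{-2}$. At most $1/\eps$ of their eigenvalues exceed $4/\eps$. Hence $\dim V_j\le1/\eps$, and by induction the sweep is completed.

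Bessel's inequality also gives $\|G_{jk}(y)\|\le\|\phi^Ty\|_\nu\le\sqrt2|y|$, so $\|\cM(y)\|\le2|y|$. The bound on $\sum_l\cM_l^*\cM_l$ holds by the definition of $P_{jk}$. For the remaining bound, note that \eqref{eq:feat} implies
\begin{equation}\label{eq:bessel}
\sum_l\Big|\int g\,\phi_l\,d\nu\Big|^2\le2\|g\|_\nu^2
\end{equation}
for every complex $g$. For a function $w$ of $(x_{j+1},\dots,x_d)$ with unit norm, apply \eqref{eq:bessel} to $g=b_i\otimes e_{jk}\otimes\bar w$ and sum over $i$. This gives $\sum_l\|G_{jkl}^*w\|^2\le2r$. Therefore
\[
\Big\|\sum_l\wh G_{jkl}(I-P_{jk})\wh G_{jkl}^*\Big\|\le(\sqrt{2r}+n^{-3})^2\le4/\eps ,
\]
which completes the proof of \eqref{eq:var}. At $j=d$, inequality \eqref{eq:bessel} gives $\sum_lG_{dkl}^*G_{dkl}\preceq2I$. The estimated matrix is then at most $4I$, so $V_d=\{0\}$.

\emph{Step 3: plane waves.} Let $\omega\in\R^d$ satisfy $\max_j|\omega_j|\le\pi q$. The functions $e_{jk}$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(\nu_j)$. In this basis, $e^{\ii\omega_jx_j}$ has coefficients
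\[
c_{jk}=\int_0^1e^{\ii(\omega_j-2\pi k)x}\sqrt{f_j(x)}\,dx,\qquad|c_{jk}|\le\min\Big\{1,\frac v{|\omega_j-2\pi k|}\Big\},
\]
where the bound follows by integration by parts. Let $g_j=\sum_{|k|\le q}c_{jk}e_{jk}$. Then
\[
\|g_j\|_\nu\le1,\qquad\sum_{|k|\le q}|c_{jk}|\le Cv\log n,\qquad\|e^{\ii\omega_jx_j}-g_j\|_\nu\le Cv/\sqrt q .
\]
Since $\nu$ is a product and $dv\le\sqrt n$, the function $g_1\otimes\dots\otimes g_d$ is within $Cn^{-3}$ of $e^{\ii\omega^Tx}$ in $L^2(\nu)$.

Define $w_0=1$ and $w_j=\sum_kc_{jk}(P_{jk}w_{j-1})\otimes e_{jk}$. Then $w_j\in V_j$, $\|w_j\|_\nu\le1$ and $w_d=0$. Telescoping the differences $w_{j-1}\otimes g_j-w_j$ gives the exact identity
\[
g_1\otimes\dots\otimes g_d=\sum_{j=1}^d\sum_{|k|\le q}c_{jk}\,\{(I-P_{jk})w_{j-1}\}\otimes e_{jk}\otimes g_{j+1}\otimes\dots\otimes g_d .
\]
Integrate this against $\phi^Ty$. By \eqref{eq:G} and Cauchy--Schwarz, the $(j,k)$ term has modulus at most
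\[
|c_{jk}|\,\|G_{jk}(y)(I-P_{jk})\|\le|c_{jk}|\,\big(\|\cM(y)\|+n^{-3}|y|\big).
\]
Consequently
\begin{equation}\label{eq:wave}
\Big|\int e^{\ii\omega^Tx}\phi^Ty\,d\nu\Big|\le Cdv\log n\,\|\cM(y)\|+Cn^{-5/2}\log n\,|y| .
\end{equation}

\emph{Step 4: linear rules.} For $\pi\in\Pi$, each $\pi_a$ is a product of $m-1$ halfspace indicators. A factor that is not constant on the cube equals $\I(s>0)$ almost everywhere, where $s=\beta^Tx+\beta_0$, $\max_j|\beta_j|=1$ and $|s|\le2d$ on the cube. Conditioning on all coordinates except one with $|\beta_j|=1$ shows that $s$ has density at most $v^2$ under $\nu$.

Extend $\I(s>0)$ from $(-2d,2d)$ with period $4d$, and take its Fej\'er mean of order $n^7$. This mean has values in $[0,1]$, and its coefficients have absolute sum at most $C\log n$. Its $L^1(\nu)$ error is at most $Cdv^2n^{-7}\log n\le Cn^{-4}$. The product of these means is therefore within $Cn^{-2}$ of $\pi_a$ in $L^2(\nu)$. It is a combination of plane waves with $\max_j|\omega_j|\le2mn^7\le\pi q$, whose coefficients have absolute sum at most $(C\log n)^{m-1}$. Applying \eqref{eq:wave} to each wave proves \eqref{eq:cert}.
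\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unknown}]
We may assume that $d^2\le n$ and that $n$ is large. Construct $\nu$ from half of the sample, and run Algorithm \ref{alg} on the other half.

In case (i), fit a Gaussian law by the sample mean and covariance. Its squared Hellinger distance from $P_X$ is at most a constant times the squared errors of the whitened mean and covariance, in Euclidean and Frobenius norm. Its expectation is thus at most $Cd^2/n$. Obtain $\nu$ by conditioning each whitened coordinate of the fitted law to lie in $[-2\sqrt{\log n},2\sqrt{\log n}]$. This removes mass at most $2d/n^2$. After rescaling to $[0,1]$, Assumption \ref{as:ref} holds with $v\le C(\log n)^{1/4}$.

In case (ii), use for each coordinate a histogram with $J=\lceil n^{1/3}\rceil$ equal bins and one extra count in each bin. The expected squared Hellinger error of each histogram is at most $C(J/n+J^{-2})$. Subadditivity over products gives $\E\eta^2\le Cdn^{-2/3}$. By Bernstein's inequality, with probability at least $1-1/n$, the square roots of all bin probabilities are estimated to within $C\sqrt{\log n/n}$. On this event $v\le C+CJ^{3/2}\sqrt{\log n/n}\le C\sqrt{\log n}$.

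In both cases $\E(1+\eta/\eps)^2\le C$. Apply Theorem \ref{thm:upper} conditionally on the first half and take expectations, using Cauchy--Schwarz for the imputation term.
\end{proof}

For the lower bounds, we define a law $Q_\vartheta$ of $T$ for each $\vartheta\in[0,1/2]$. In case (a) it is the exponential law with hazard $\vartheta$, truncated at $1$. In case (b) it is the Bernoulli law with mean $\vartheta$. In both cases the mean of $Q_\vartheta$ is monotone in $\vartheta$, with derivative at least $1/4$ in absolute value. We name the two arms $+$ and $-$. Any nonnegative functions $\vartheta_\pm$ with $\|\vartheta_\pm\|_\cK\le1/2$ define a trial satisfying Assumption \ref{as:model} with $B=1$, in which $T\sim Q_{\vartheta_\pm(X)}$.

\begin{proof}[Proof of Theorem \ref{thm:pca}]
Constants in this proof may depend on $p$. Suppose a learner has expected regret $o(d^{-p/2})$. We build a test that contradicts Conjecture \ref{conj:pca}. Put
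\[
\beta=d^{p/4-\delta},\qquad \tau=\frac{\beta}{2\sqrt n},\qquad \epsilon=\frac\tau8\sqrt{\frac2\pi}.
\]
Then $\tau$ and $\epsilon$ are of order $d^{-p/2}$, and $\beta\to\infty$.

\emph{The trials.} Let $\chi$ be the Hermite polynomial of degree $p$, normalized to have unit variance under $N(0,1)$. Choose $c_p>0$ larger than all its local maxima. As $p$ is odd, $\chi(t)-c_p$ has a single real root $t_p$ and is positive exactly for $t>t_p$. For a unit vector $u$, define
\[
b(x)=b_0e^{-|x|^2/(2d)},\qquad z(x)=\epsilon\{\chi(u^Tx)-c_p\},\qquad\vartheta_\pm=b\,(1\pm z)^2 .
\]
The power series of $\cK_d$ shows that $e^{-|x|^2/(2d)}(u^Tx)^j$ has RKHS norm $(j!\,d^j)^{1/2}$. In $(1\pm z)^2$, the coefficient of $(u^Tx)^j$ is $O(\epsilon)$ for $1\le j\le p$ and $O(\epsilon^2)$ for $p<j\le2p$. Hence $\|\vartheta_\pm\|_{\cK_d}\le1/2$ for a sufficiently small constant $b_0\le1/2$.

Since $\vartheta_+-\vartheta_-=4bz$, one particular arm is better exactly when $u^Tx>t_p$. The optimal rule is thus linear. Write $\wh\pi(x)$ for the probability of recommending that arm, and $\pi^*(x)=\I(u^Tx>t_p)$. Then
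\[
R_\Pi(\wh\pi)\ge\epsilon\int b(x)\,|\chi(u^Tx)-c_p|\,|\wh\pi(x)-\pi^*(x)|\,dP_X(x).
\]
The probability that $b(X)|\chi(u^TX)-c_p|<t$ tends to zero as $t\downarrow0$, uniformly in $d$. Therefore regret $o(\epsilon)$ implies
\begin{equation}\label{eq:close}
\|\wh\pi-\pi^*\|_{P_X}\to0\quad\text{in probability, uniformly in }u .
\end{equation}

\emph{Simulating a trial.} Given the input tensor $Z$, draw an independent standard normal tensor $W'$. Put $Z'=(Z+W')/\sqrt2$ and $Z''=(Z-W')/\sqrt2$. Given $u$, these are independent with standard normal noise, and under the alternative each has mean $\beta u^{\otimes p}/\sqrt2$.

Let $\Phi(x)\in\R^{d^p}$ be the Hermite tensor of order $p$, divided by $\sqrt{p!}$. It satisfies $\langle\Phi(x),u^{\otimes p}\rangle=\chi(u^Tx)$ and $\E\,\Phi(X)\Phi(X)^T\preceq I$. Moreover $|\Phi(x)|^2\le Cd^p$ when $|x|^2\le2d$. Draw $X_1,\dots,X_n\sim N(0,I_d)$ and fair treatments, and let $F$ be the matrix with rows $\Phi(X_i)^T$. With probability tending to one, all $|X_i|^2\le2d$. Since $n/d^p$ grows as a power of $d$, the Bernstein inequality from the proof of Lemma \ref{lem:pilot}, applied to the truncated rows, gives $\|F\|^2\le2n$ with probability tending to one. If this fails, the test accepts the null. Otherwise draw $g\sim N(0,I_n)$ and put
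\[
U=FZ'/\sqrt{2n}+\{I-FF^T/(2n)\}^{1/2}g .
\]
Under the alternative, given $u$ and the covariates, the $U_i$ are independent $N\{\tau\chi(u^TX_i),1\}$.

For $0<b\le1/2$ and $|z|\le1/4$, direct expansion gives
\[
\frac{dQ_{b(1+z)^2}}{dQ_b}=1+2z\Psi_b+O(z^2)
\]
uniformly. Here $\Psi_b=\I(T<1)-bT$ in case (a) and $\Psi_b=(T-b)/(1-b)$ in case (b). In both cases $|\Psi_b|\le1$, and $\Psi_b$ has mean zero under $Q_b$. For a subject in arm $\pm$, draw $T_i$ from the density
\[
1\pm2\{\operatorname{sign}(U_i)/8-\epsilon c_p\}\,\Psi_{b(X_i)}
\]
with respect to $Q_{b(X_i)}$. This density does not involve $u$, and it lies in $[1/2,3/2]$ for large $d$, so rejection sampling applies.

With probability tending to one, $\max_i|\chi(u^TX_i)|\le(\log d)^p$. For $U\sim N(t,1)$ we have $\E\operatorname{sign}(U)=\sqrt{2/\pi}\,t+O(t^2)$. After averaging over $U_i$, the density of $T_i$ is therefore within $O\{\epsilon^2(\log d)^{2p}\}$ of that of $Q_{\vartheta_\pm(X_i)}$. The $n$ chi-square divergences sum to $O\{n\epsilon^4(\log d)^{4p}\}$, which tends to zero. Hence the simulated sample is within $o(1)$ in total variation of a sample from the trial indexed by $u$. Thus \eqref{eq:close} holds when the learner is run on the simulated sample.

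\emph{The test.} The vector $\int\wh\pi\,\Phi\,dP_X$ has length at most one. Estimate it to within $o(1)$ in probability from polynomially many Gaussian draws, and project the estimate onto the unit ball to obtain $w$. Under the alternative, \eqref{eq:close} gives, in probability,
\[
\langle w,u^{\otimes p}\rangle\to a_p:=\E[\I(u^TX>t_p)\chi(u^TX)]>0 .
\]
Reject the null when $\langle w,Z''\rangle>\beta a_p/2$. The noise in $Z''$ is independent of $w$. Under the null, the statistic is conditionally centered normal with variance at most one. Under the alternative, it equals $\beta\{a_p/\sqrt2+o_p(1)\}$. Both error probabilities tend to zero, and the test takes time polynomial in $d$. This contradicts Conjecture \ref{conj:pca}.

For the last assertion take $\delta=1/2$. If $\gamma>1/3$, then $c-\gamma(3p/2-1)<-p/2$ for large odd $p$, so $d^cn^{-\gamma}=o(d^{-p/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quarter}]
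(i) Apply Lemma \ref{lem:pilot} with $\nu=P_X$. The iid average has expected norm at most $C(n\lambda)^{-1/2}$, so $\E\|\wh\mu_a-\mu_a\|_{P_X}\le C(n^{-1/4}+r_n)$. The regret of the greedy policy is at most $2\sum_a\|\wh\mu_a-\mu_a\|_{P_X}$.

Parts (ii) and (iii) share a construction. Let $\cK=(1+\cK^0)/2$ with $\cK^0(x,x)\le1$. Let $f$ satisfy $\|f\|_{\cK^0}^2\le2D$ and $|f(X)|=1$ almost surely. Put
\[
\vartheta_\pm=\frac15\Big(1\pm\frac f{2\sqrt D}\Big).
\]
These functions are nonnegative and have $\cK$ norm at most $(\sqrt2+1)/5<1/2$. The sign of $f$ determines the better arm. The gap between the two mean outcomes is the same at almost every point and is at least $1/(20\sqrt D)$. Changing $f$ to other values in $[-1,1]$ on a set of probability $1/D$ changes the law of the sample by at most $Cn/D^2$ in Kullback--Leibler divergence. Take $D=\lceil C_0\sqrt n\rceil$, with $C_0$ large enough that the change in total variation is at most $1/10$.

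(ii) Divide $[0,1]$ into $2D$ equal cells. Let $\cK^0(x,x')$ indicate that $x$ and $x'$ share a cell, and let $f$ be $-1$ on the first $D$ cells and $1$ on the others. The optimal rule is linear. Exchanging cells $j$ and $D+j$ preserves $\cK$ and $P_X$. Applied to the sample, it exchanges the recommendations of a kernel-only learner on these two cells, and it changes the law of the sample by at most $1/10$ in total variation. The two expected recommendations thus differ by at most $1/10$. The correct recommendations are opposite, so the two error probabilities sum to at least $9/10$. Summing over $j$, the expected regret is at least $(9/20)/(20\sqrt D)$.

(iii) Suppose such a learner exists, and consider a law as in Conjecture \ref{conj:half}. Given a fresh unlabeled point, place it at a uniformly random position $J\in[D]$, and fill the other positions with labeled draws. This produces iid pairs $(z_j,\sigma_j)$, $j\in[D]$, of which only $\sigma_J$ is unknown. Let $P_X$ be uniform on the points $x_j=(z_j,4j\sqrt{d+1})\in\R^{d+1}$, and let $\cK^0=\cK_{d+1}$. The off-diagonal entries of the Gram matrix are at most $e^{-8(i-j)^2}$, so its smallest eigenvalue is at least $1/2$. Hence there is an $f$ with $f(x_j)=\sigma_j$ and $\|f\|_{\cK^0}^2\le2D$.

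If the learner were run on this trial, its recommendation at $x_J$ would misclassify $\sigma_J$ with probability at most $1/10+20\sqrt D\cdot C(d+1)^cn^{-\gamma}$. We can simulate the trial with $\sigma_J$ replaced by zero, and this changes the error probability by at most $1/10$. Since $\gamma>1/4$, taking $n$ to be a sufficiently large fixed power of $d$ makes the total error less than $1/3$ for large $d$. The procedure takes polynomial time, which contradicts Conjecture \ref{conj:half}.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Aalen, O. O. (1989). A linear regression model for the analysis of life times. \emph{Statistics in Medicine} 8, 907--925.

Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.

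Barnhard, H., Opocher, G. and Singh, R. (2026). Stable policy learning. arXiv:2609.19418.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.

Chandrasekaran, V. and Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. \emph{PNAS} 110, E1181--E1190.

Cui, Y., Zhu, R. and Kosorok, M. R. (2017). Tree based weighted learning for estimating individualized treatment rules with censored data. \emph{Electronic Journal of Statistics} 11, 3927--3953.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. \emph{STOC}.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. \emph{STOC}.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

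Hopkins, S. B., Kothari, P. K., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017). The power of sum-of-squares for detecting hidden structures. \emph{FOCS}.

Kalai, A. T., Klivans, A. R., Mansour, Y. and Servedio, R. A. (2008). Agnostically learning halfspaces. \emph{SIAM Journal on Computing} 37, 1777--1805.

Kallus, N. (2018). Balanced policy evaluation and learning. \emph{NeurIPS}.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Kubota, K., Takahashi, M. and Saito, Y. (2026). Off-policy evaluation and learning for survival outcomes under censoring. arXiv:2603.22900.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing} 22, 1331--1348.

Leete, O. E., Kallus, N., Hudgens, M. G., Napravnik, S. and Kosorok, M. R. (2019). Balanced policy evaluation and learning for right censored data. arXiv:1911.05728.

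Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics and Probability Letters} 127, 111--119.

Oseledets, I. V. (2011). Tensor-train decomposition. \emph{SIAM Journal on Scientific Computing} 33, 2295--2317.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics} 39, 1180--1210.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. \emph{NeurIPS}.

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8, 1--230.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association} 107, 1106--1118.

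Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.

\endgroup
\end{document}
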